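# The Diversification Axioms Revisited: Strict Metrics and the Minimal Conflict

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diversification system trades the relevance of its results against their similarity. Gollapudi and Sharma proposed eight axioms for such systems and stated that no objective satisfies all of them. They asked whether this remains true for metric distances, and what happens when their stability axiom is relaxed.

We study systems that return one set of each size, and take richness to mean that every set can be returned. The weaker formal condition in the original statement admits a counterexample. For four or more documents, we prove the impossibility on metrics with strict triangle inequalities and on Euclidean distances between affinely independent points. In fact, six of the axioms force either that one fixed document is always returned, or that the returned pair always lies in one fixed triple.

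For unrestricted distances we determine exactly which subsets of the eight axioms are satisfiable. With five or more documents there is a unique minimal conflict, and it consists of six axioms. Finally, consider a consistent system whose objective is symmetric, strictly increasing and independent of irrelevant attributes. For any $2\le k<l$ and at least $k+2l-1$ documents, its outputs of sizes $k$ and $l$ are disjoint on some nearly uniform instance.

**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]

**General Terms:** Theory

**Keywords:** Diversification, Axiomatic framework, Impossibility theorem, Metric spaces, Stability

## 1. INTRODUCTION

A short query can have several meanings, and a page of nearly identical results serves only one of them. A search engine therefore scores a set of documents both by their relevance and by the distances between them. Many scoring functions are plausible, and axioms offer a way to compare them.

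Gollapudi and Sharma [9] introduced eight such axioms. Their main theorem states that the eight are incompatible, so a designer has to give one up. The theorem leaves three matters unresolved. It allows arbitrary distances, whereas the algorithms for diversification typically rely on the triangle inequality. It does not say which axioms take part in the conflict. It also does not say whether the conflict survives a weakening of stability, the requirement that outputs of different sizes be nested. The first and third matters are posed as open questions in [9].

### 1.1 Contributions of this study

We first observe that the theorem of [9] needs a repair. Its richness axiom is given in words (every set can be an output) and by a weaker formal condition (some instance has unique maximizers). With the formal condition, all eight axioms can be satisfied (Proposition 1). We use the verbal form, and we apply the axioms to the one set that the system returns. Our results are as follows.

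- **Metric distances (Theorem 1).** The impossibility holds on strict metrics, on Euclidean distances of affinely independent points, and on unrestricted distances, for every $n\ge4$ documents. Monotonicity is not used, and three further axioms are used only for sets of size two. Richness can be weakened to the requirement that two disjoint pairs each occur as an output.
- **The exact conflict (Theorem 2).** For unrestricted distances we decide the satisfiability of all $2^8$ subsets of the axioms, for every $n$. When $n\ge5$, giving up both monotonicity and strength of relevance does not help, while giving up any one of the other six axioms does.
- **Relaxed stability (Theorem 3).** For symmetric, strictly increasing objectives and $n\ge k+2l-1$, consistency and independence of irrelevant attributes rule out even the requirement that the outputs of sizes $k<l$ share a document.

### 1.2 Related Work

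The closest work is [9], which follows the impossibility theorems of Arrow [2] and Kleinberg [13]. Combining a rescaling with a consistent transformation, as we do repeatedly, is Kleinberg's technique. A recent survey [8] reports the theorem of [9] in its original form, and we know of no later strengthening. Other axiomatic studies concern evaluation measures [1] or the diversity of a given collection [16, 3], and do not address nested selection with relevance scores.

Consistency is a form of Maskin monotonicity [15], and stability is known in voting as committee monotonicity [7]. For set functions with additive prices, greedy optimality and the optimality of local maxima are tied to the gross substitutes property [12, 6, 17]. Lemmas 3 and 7 carry these ideas to a setting with no additivity or continuity. Lemma 2 counts the jumps of a monotone function, as in Debreu's proof that the lexicographic order has no utility representation [5]. Lemma 6 is a fixed point argument in the manner of Shapley's balanced covering theorem [19].

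## 2. AXIOMATIC FRAMEWORK

Let $U$ be a set of $n\ge2$ documents, and fix the query. An *instance* $I=(w,d)$ consists of relevances $w(u)>0$ and symmetric distances $d(u,v)>0$ for $u\ne v$, where $d$ belongs to a prescribed class $\mathcal D$. We regard $I$ as a vector whose *coordinates* are these numbers. The coordinates *inside* a set $S$ are the $w(u)$ and $d(u,v)$ with $u,v\in S$.

An instance $J$ is an *$S$-improvement* of $I$ if it is at least as large as $I$ in every coordinate inside $S$, and at most as large in every other coordinate.

A *system* consists of a real-valued objective $f(S,I)$ and, for each instance $I$ and each $2\le k\le n$, an *output*

$$S_k^*(I)\in\operatorname*{argmax}_{|S|=k} f(S,I).$$

Ties may be broken in any way. We do not assume that $f$ is continuous, or that it treats all documents alike.

Call $\mathcal D$ *admissible* if either $\mathcal D$ or the class of entrywise squares $\{d^2:d\in\mathcal D\}$ is a nonempty open convex cone that is closed under adding any $t\ge0$ to all distances from one document. Section 4 verifies this for the three classes named in the introduction.

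### 2.1 Axioms of diversification

The following are the axioms of [9]. All instances mentioned, including modified ones, must have their distances in $\mathcal D$.

1. **Scale invariance:** $S_k^*(\alpha I)=S_k^*(I)$ for all $\alpha>0$.
2. **Consistency:** If $S_k^*(I)=S$ and $J$ is an $S$-improvement of $I$, then $S_k^*(J)=S$.
3. **Richness:** Every set of at least two documents is an output at some instance.
4. **Stability:** $S_k^*(I)\subset S_{k+1}^*(I)$ for $2\le k<n$.
5. **Independence of Irrelevant Attributes (IIA):** $f(S,I)=f(S,J)$ whenever $I$ and $J$ agree on all coordinates that involve a member of $S$.
6. **Monotonicity:** $f(S\cup\{x\},I)\ge f(S,I)$.
7. **Strength of Relevance:** For all $I$, $S$ and $x\in S$:
   - (a) some increase of $w(x)$ raises $f(S)$;
   - (b) if $f(S\setminus\{x\})<f(S)$, some decrease of $w(x)$ lowers $f(S)$.
8. **Strength of Similarity:** For all $I$, all $S$ with $|S|\ge2$ and all $x\in S$:
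   - (a) for some $\theta>0$, replacing $d(x,u)$ by $\max(d(x,u),\theta)$ for all $u\in S\setminus\{x\}$ raises $f(S)$;
   - (b) if $f(S\setminus\{x\})<f(S)$, then for some $\theta>0$ the same replacement with $\min$ lowers $f(S)$.

The *pair form* of axiom 3, 5, 7 or 8 is its restriction to $|S|=2$, keeping only part (a) of axioms 7 and 8.

Three points of interpretation deserve mention. First, consistency says that the output does not change, as in the verbal statement in [9]. The formal statement there asks that the output remain a maximizer, which is the same when maximizers are unique. Second, parts (a) in [9] also allow the remaining values to decrease arbitrarily. We omit this clause, which weakens the hypotheses of our impossibility results. Third, the formal statement of richness in [9] asks only for one instance with a unique maximizer of each size. We call this *weak richness*. It does not suffice.

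**Proposition 1.** *For unrestricted distances and every $n$, some system has unique maximizers at every instance and satisfies all the axioms except richness. In particular, it satisfies all eight when richness is replaced by weak richness.*

The system is given in Section 3.1. The proof in [9] uses only weak richness, so we do not build on it. The following theorems are proved in the appendix.

**Theorem 1.** *Let $n\ge4$ and let $\mathcal D$ be admissible. Suppose a system satisfies scale invariance, consistency, stability, and the pair forms of IIA and of both strength axioms. Then at least one of the following holds:*

*(i) one fixed document belongs to $S_k^*(I)$ for all $k$ and $I$;*

*(ii) one fixed set of three documents contains $S_2^*(I)$ for all $I$.*

*In particular, no two disjoint pairs both occur as outputs, and the system is not rich.*

**Theorem 2.** *Let distances be unrestricted. A subset of the eight axioms is satisfied by some system*

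- *always, if $n\le3$;*
- *if and only if it omits one of axioms 1, 2, 3, 4, 5, 7, 8, if $n=4$;*
- *if and only if it omits one of axioms 1, 2, 3, 4, 5, 8, if $n\ge5$.*

*The impossibility statements use only the pair forms of axioms 3, 5, 7 and 8.*

For the last result, call $f$ *symmetric* if it is unchanged when the documents are renamed. Call it *increasing* if $f(S,I)$ is strictly increasing in each coordinate inside $S$. The max-sum objective of [9] has both properties.

**Theorem 3.** *Let $2\le k<l$, $n\ge k+2l-1$ and $\varepsilon>0$, and let $\mathcal D$ contain all distance functions with values in $[1,1+\varepsilon]$. Suppose a system satisfies consistency and IIA, and its objective is symmetric and increasing. Then $S_k^*(I)\cap S_l^*(I)=\emptyset$ for some instance $I$ with all coordinates in $[1,1+\varepsilon]$.*

## 3. OBJECTIVES

This section gives the systems that prove Proposition 1 and the positive half of Theorem 2. Distances are unrestricted unless stated otherwise. Number the documents $1,\dots,n$, and let $m(S)$ be the sum of all coordinates inside $S$. An increasing objective satisfies both strength axioms. It also satisfies their pair forms on every admissible class, since such a class is open.

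### 3.1 Rooted diversification

Fix a document $r$. List $r$ first and the others by decreasing $d(r,u)$, breaking ties by number, and let the outputs be the prefixes of this list. Define

$$f(S)=2|S|+\mathbf 1[S\text{ is an output}]-\exp(-m(S)). \qquad (1)$$

*Remark 1.* This system satisfies all the axioms except richness, and its outputs are the unique maximizers of (1).

Uniqueness holds because the last term varies by less than $1$. Scale invariance, consistency, stability and monotonicity are immediate. By consistency, raising a coordinate inside $S$ cannot lower the indicator, so $f$ is increasing. The indicator is zero if $r\notin S$, and otherwise depends only on distances from $r\in S$. This gives IIA and proves Proposition 1.

The clause omitted from parts (a) does not exclude rooted systems. Let $f(S)=\sum_{u\in S}w(u)+\sum_{u\in S\setminus\{r\}}d(r,u)$ if $r\in S$, and $f(S)=-\exp(-m(S))$ otherwise, with ties broken by number. This system satisfies weak richness and the other seven axioms. A large enough increase in part (a) raises $f(S)$ however much the other values decrease.

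### 3.2 Additive objectives

*Remark 2.* Each objective below satisfies the seven axioms other than the one listed beside it.

| Objective $f(S)$ | Axiom given up |
|---|---|
| $m(S)$ | stability |
| $\sum_{u\in S}\big(w(u)+\sum_{v\ne u}d(u,v)\big)$ | consistency |
| $\sum_{u\in S}w(u)$ | strength of similarity |
| $\sum_{u\in S}w(u)+\sum_{\{u,v\}\subseteq U}d(u,v)$ | IIA |
| $\sum_{u\in S}\big(u+n\,\mathbf 1[w(u)\ge1]\big)-\exp(-m(S))$ | scale invariance |

The first two are, up to normalization, the max-sum and mono-objective functions of [9].

In the first row, break ties by a fixed order on sets. An $S$-improvement does not decrease any difference $m(S)-m(T)$, which gives consistency. For $n\le3$ stability is automatic, so this row then satisfies all eight axioms.

In the other rows the outputs are prefixes of a ranking by individual scores, with ties broken by number, so they are stable. In the last row the scores are distinct integers, so the exponential term does not affect the output. In the last three rows the score of $u$ is a nondecreasing function of $w(u)$ alone, which gives consistency.

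In every row, richness follows by making $w$ large on the desired set and small elsewhere. All rows but the third are increasing. The remaining claims can be read from the formulas.

*Remark 3.* Each alternative of Theorem 1 occurs without the other. The system (1) gives (i). For (ii), let $\sigma$ equal $n$ on three documents and take distinct positive integer values below $n$ on the rest. Put $f(S)=\sum_{u\in S}\sigma(u)-\exp(-m(S))$, with ties broken by a fixed order. The output pair maximizes $m$ within the triple, and the larger outputs are constant.

### 3.3 An objective for four documents

Let $n=4$. Order the six edges (pairs) by decreasing length, breaking ties in a fixed way. Let $S_2^*$ be the first edge. Let $S_3^*$ be its union with the first other edge that meets it, as in Prim's algorithm. Define

$$f(S)=2|S|+\mathbf 1[S=S_3^*]-\exp\Big(-\sum_{\{u,v\}\subseteq S}d(u,v)\Big). \qquad (2)$$

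*Remark 4.* This system satisfies all the axioms except strength of relevance.

The outputs maximize (2). To check consistency for triples, let $S_3^*=\{a,b,c\}$, let $x$ be the fourth document, and suppose that $ab$ is the first edge and $bc$ precedes $ax$ and $bx$. After an improvement, $ab$ still precedes every edge at $x$, so the first edge lies in the triple. If it is $ab$, then $bc$ still precedes $ax$ and $bx$. Otherwise it meets $ab$. In both cases the same triple is returned.

Consistency implies that $f$ is strictly increasing in each distance inside $S$. IIA holds because every distance involves a member of any given triple. The other axioms are immediate.

## 4. THE DISTANCE FUNCTION

The class of all distance functions is clearly admissible. We now treat two restricted classes.

### 4.1 Metric distance

A metric is *strict* if $d(a,b)<d(a,c)+d(c,b)$ for all distinct $a,b,c$. Strict metrics form an open convex cone. Adding $t\ge0$ to all distances from one document preserves these inequalities, so the class is admissible.

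Strictness is what makes the metric question meaningful. If $d(a,b)=d(a,c)+d(c,b)$, then $d(a,b)$ cannot be increased within the class of metrics, and axiom 8(a) fails for every objective for that trivial reason. Theorem 1 applies to a system defined on all metrics whenever its restriction to strict metrics satisfies the hypotheses. The conclusion then concerns that restriction.

### 4.2 Euclidean distance

By Schoenberg's criterion [18], $d$ is the distance function of affinely independent points in a Euclidean space if and only if

$$\sum_{u,v}c_uc_v\,d(u,v)^2<0\quad\text{for all } c\ne0 \text{ with }\sum_uc_u=0.$$

These inequalities define an open convex cone of squared distances. Adding $t$ to all squared distances from $x$ changes the sum by $-2tc_x^2\le0$, so this class is admissible too.

Both classes contain a neighborhood of the uniform metric, so Theorem 3 applies to them for small $\varepsilon$. Our results do not cover classes with empty interior. On ultrametrics, for example, the maximizers of $m$ can be chosen to be nested [10].

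## 5. CONCLUSIONS

With richness in its verbal form, the diversification axioms conflict as soon as there are four documents, and restricting to strict metrics or to Euclidean simplices does not remove the conflict. For unrestricted distances, Theorem 2 lists exactly the axioms that a designer can usefully give up.

We do not know whether strength of relevance can also be dropped on strict metrics when $n\ge5$. We also leave open how far stability can be relaxed for objectives that are not symmetric and increasing, and what holds for systems that return several tied sets.

## 7. APPENDIX

### 7.1 Ties between disjoint pairs

Squaring all coordinates preserves the axioms. In Sections 7.1–7.3 we may therefore assume that $\mathcal D$ itself is a cone as in the definition of admissibility, so that the set $\Omega$ of instances is an open convex cone. In these sections the system satisfies scale invariance, consistency, stability, and the pair forms of IIA and strength of similarity.

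Write $P(I)=S_2^*(I)$, and write $d_A$ for the distance inside a pair $A$. A pair $A$ is *active* at $I\in\Omega$ if $I$ is a limit of instances with output pair $A$. Let $G(I)$ be the graph of active pairs. It contains $P(I)$, and each pair is active on a closed subset of $\Omega$.

**Lemma 1.**

*(a) If raising some coordinates changes the output pair, then one of the raised coordinates is inside the new pair.*

*(b) Let $A$ be active at $I$. Let $J\in\Omega$ satisfy $J_i/I_i>J_j/I_j$ for every coordinate $i$ inside $A$ and every coordinate $j$ not inside $A$. Then $P=A$ on a neighborhood of $J$.*

*Proof.* For (a), if no raised coordinate were inside the new pair, undoing the change would be an improvement for it, and the two outputs would agree.

For (b), the inequalities persist when $I$ is replaced by a close enough $I'$ with $P(I')=A$. Choose $\theta$ strictly between the two groups of ratios. Every instance near $J$ is an $A$-improvement of $\theta I'$, and $P(\theta I')=A$. □

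The strength axioms speak only about values of $f$. The next lemma turns them into statements about outputs. For disjoint pairs $A$ and $B$, let $I(s,t)$ be $I$ with the coordinates inside $A$ multiplied by $s$ and those inside $B$ multiplied by $t$.

**Lemma 2.** *Let the disjoint pairs $A,B$ be active at $I$, and let $\eta>0$. There are $1<\alpha<\beta<1+\eta$ such that $J=I(\alpha,\beta)$ lies in $\Omega$, $P=B$ near $J$, and the output pair at $J$ can be changed by increasing $d_A$ alone. Under the pair form of strength of relevance, it can also be changed by increasing $w(a)$ alone, for each $a\in A$.*

*Proof.* Shrink $\eta$ so that $I(s,t)\in\Omega$ for $s,t\in[1,1+\eta]$. By IIA, $f(A,I(s,t))=\varphi(s)$ and $f(B,I(s,t))=\psi(t)$ for some functions $\varphi,\psi$. Lemma 1(b) gives

$$\varphi(s)\ge\psi(t)\ \text{ if } s>t,\qquad \psi(t)\ge\varphi(s)\ \text{ if } t>s.$$

Taking $s$ between two values of $t$ shows that $\psi$ is nondecreasing. It is therefore continuous at some $\alpha\in(1,1+\eta)$, and then $\varphi(\alpha)\ge\psi(\alpha)$.

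Let $i$ be one of the coordinates named in the statement. The corresponding strength axiom gives $I'\in\Omega$, obtained from $I(\alpha,\alpha)$ by increasing coordinate $i$, with $f(A,I')>\psi(\alpha)$. Multiply the coordinates of $I'$ inside $B$ by $\beta/\alpha$ to get $I''$. For $\beta>\alpha$ close enough to $\alpha$, we have $I''\in\Omega$ and, by IIA,

$$f(A,I'')=f(A,I')>\psi(\beta)=f(B,I'').$$

Thus $P(I'')\ne B$, and $I''$ arises from $J$ by increasing coordinate $i$. One $\beta$ serves for all of the at most three coordinates. Lemma 1(b) gives $P=B$ near $J$. □

**Lemma 3.** *Under the pair form of strength of relevance, no $G(I)$ contains two disjoint pairs.*

*Proof.* Suppose $A,B\in G(I)$ are disjoint. Lemma 2, with their roles exchanged, gives an instance $J$ such that $P=A$ on an open set $N\ni J$ and some increase of $d_B$ changes the output. Along this increase the output is $A$ or $B$ by Lemma 1(a), and both occur. So both are active at some point $K=J+he_B$, where $h\ge0$ and $e_B$ is the unit vector of the coordinate $d_B$.

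Apply Lemma 2 at $K$, with $\eta$ so small that the resulting instance $L$ satisfies $L-he_B\in N$. We have $P(L)=B$. Let $k$ be least such that $S=S_k^*(L)$ meets $A$. By stability, $S$ contains exactly one member $a$ of $A$.

By Lemma 2, we can increase $w(a)$ to get $L'$ with $P(L')\ne B$. Lowering $d_B$ is then an improvement for $P(L')$, so $P(L')=P(L'-he_B)$. Also $L'-he_B$ is an $A$-improvement of $L-he_B\in N$. Hence $P(L')=A$.

On the other hand, $L'$ is an $S$-improvement of $L$, so $S_k^*(L')=S$. Since $S$ does not contain $A$, this contradicts stability. □

### 7.2 Impossibility on admissible classes

Assume now the hypotheses of Theorem 1. Let $E$ be the graph of pairs that occur as outputs, and let $V$ be the set of documents it covers. Every $G(I)$ is a subgraph of $E$.

Let $\chi_x$ be the indicator vector of the coordinates that involve $x$, including $w(x)$. By admissibility, $I+t\chi_x\in\Omega$ for $t\ge0$. Lemma 1(a) gives

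$$x\notin P(I+t\chi_x)\ \Longrightarrow\ P(I+t\chi_x)=P(I). \qquad (3)$$

**Lemma 4.** *For every document $x$ and every $M>0$ there is $t>0$ with the following property. If all coordinates of $I$ are at most $M$, and $P(I)$ contains $x$ or a neighbor of $x$ in $E$, then $x\in P(I+t\chi_x)$.*

*Proof.* For each neighbor $a$ of $x$, choose $J^a$ with $P(J^a)=\{a,x\}$, scaled so that all its coordinates are at least $M$. Let $t$ exceed all coordinates of these instances.

Suppose $x\notin P(I+t\chi_x)$. By (3), this pair is $P(I)$, so it contains a neighbor $a$ of $x$. Obtain $X$ from $J^a$ by lowering each $w(u)$, $u\notin\{a,x\}$, to its value in $I$. Obtain $Y$ from $I+t\chi_x$ by raising $w(a)$ to its value in $J^a$. By consistency, $x\in P(X)$ and $x\notin P(Y)$.

Along the segment from $X$ to $Y$, the coordinates involving $x$ increase, the other distances do not increase, and the other relevances are constant. The segment is compact and $\Omega$ is open. We can therefore pass from $X$ to $Y$ within $\Omega$ by finitely many small steps, each of which either raises coordinates involving $x$ or lowers distances not involving $x$.

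A step of the first kind keeps $x$ in the output pair by Lemma 1(a). A step of the second kind is an improvement for every pair containing $x$. So $x\in P(Y)$, a contradiction. □

**Lemma 5.** *If $|V|\ge4$, every $G(I)$ is contained in a star of $E$ that covers $V$.*

*Proof.* The graph $(V,E)$ is connected. Otherwise split its edges into two nonempty parts with no common vertex. By Lemma 3, the sets on which the two parts have an active pair would be disjoint. They are also nonempty, closed, and cover the connected space $\Omega$, which is impossible.

Suppose $G(I)$ does not cover $V$. Then some uncovered $x\in V$ has a neighbor in some $A\in G(I)$. Apply Lemma 4 to a sequence converging to $I$ with output $A$. It shows that $G(I+t\chi_x)$ covers $x$ for some $t$. The set of such $t\ge0$ is closed, so it has a least element $\tau>0$.

Let $B\in G(I)$, and take $I_j\to I$ with $P(I_j)=B$. For fixed $0\le t<\tau$ and large $j$, the pair $P(I_j+t\chi_x)$ avoids $x$, so it equals $B$ by (3). Thus $B$ is active at $I+t\chi_x$ for all $t<\tau$, and hence for $t=\tau$. So $G(I+\tau\chi_x)$ contains $G(I)$ and covers $x$.

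Repeating this gives $G(I')\supseteq G(I)$ covering $V$. Its edges meet pairwise by Lemma 3, so it is a star or a triangle. Since $|V|\ge4$, it is a star. □

We use the Knaster–Kuratowski–Mazurkiewicz lemma [14] in the following form. Let $F_1,F_2,F_3$ be closed sets that cover a triangle $v_1v_2v_3$. If $v_i\in F_i$ for each $i$, and each side $v_iv_j$ lies in $F_i\cup F_j$, then the three sets have a common point.

*Proof of Theorem 1.* If $|V|\le3$, then (ii) holds. Let $|V|\ge4$, and call a document a *hub* if it is adjacent in $E$ to all other members of $V$. By Lemma 5, every output pair contains a hub. If there is only one hub, stability gives (i).

Suppose $a$ and $b$ are distinct hubs, and take a third document $c\in V$. There are instances $J_1,J_2,J_3$ with output pairs $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$. Join $J_1$ to $J_2$ by the polygonal path

$$J_1,\quad J_1+t\chi_b,\quad J_2+t\chi_b,\quad J_2.$$

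On the first and last segments the output pair contains $b$, by (3). For suitable $t$ the same holds on the middle segment by Lemma 4, since every output pair contains a hub. In the same way, join $J_1$ to $J_3$ keeping $a$ in the output pair, and join $J_2$ to $J_3$ keeping $c$ in it.

Since $\Omega$ is convex, this loop extends to a continuous map from a triangle into $\Omega$ with $v_i\mapsto J_i$. Define closed subsets of the triangle by what is active at the image point:

- $F_1$: the pair $\{a,b\}$ is active;
- $F_2$: some pair avoiding $a$ is active;
- $F_3$: some pair $\{a,y\}$ with $y\ne b$ is active.

These sets cover the triangle, and $v_i\in F_i$. A pair containing $b$ is of the first or second type, a pair containing $a$ is of the first or third, and a pair containing $c$ is of the second or third. So the side conditions hold, and some $G(I)$ contains pairs of all three types. These three pairs have no common vertex, contradicting Lemma 5. □

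### 7.3 Impossibility without strength of relevance

Let distances be unrestricted. In addition to the assumptions of Section 7.1, assume the pair form of richness. Strength of relevance is not assumed.

Fix, for each pair, an instance at which it is the output. Scaling these instances and applying consistency gives a constant $C>1$ such that

$$P(I)=A\ \text{ if every coordinate inside }A\text{ is at least }C\text{ times every other coordinate.} \qquad (4)$$

**Lemma 6.** *For some instance $I$, the set $U$ is covered by vertex-disjoint edges and cycles of $G(I)$.*

*Proof.* For $\lambda\in\Lambda=[1,2C]^U$, let $I_\lambda$ have $w(u)=\lambda_u^2$ and $d(u,v)=\lambda_u\lambda_v$.

We claim that if $\lambda_u=1$ and $\lambda_v=2C$, then no pair $\{u,s\}$ with $s\ne v$ is active at $I_\lambda$. At all instances near $I_\lambda$,

$$\min\big(w(v),d(v,s)\big)>C\max\big(w(u),d(u,s)\big).$$

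Suppose $\{u,s\}$ is the output at such an instance. Make $w(s)$ very large, and make all coordinates inside neither $\{u,s\}$ nor $\{v,s\}$ very small. This is a $\{u,s\}$-improvement, yet its output is $\{v,s\}$ by (4). The claim follows.

Let $Z$ be the convex hull of the indicator vectors of all pairs. Let $Z(\lambda)$ be the convex hull of those of the pairs active at $I_\lambda$. Consider the correspondence on $\Lambda\times Z$ given by

$$(\lambda,y)\ \mapsto\ \Big(\operatorname*{argmax}_{\lambda'\in\Lambda}\sum_u\lambda'_u\,(2/n-y_u)\Big)\times Z(\lambda).$$

It has a closed graph and nonempty convex values, and its domain is compact and convex. By Kakutani's theorem [11], every such correspondence has a fixed point. Let $(\lambda,y)$ be one.

The entries of $y$ sum to $2$. If they are not all $2/n$, choose $u,v$ with $y_u>2/n>y_v$. Then $\lambda_u=1$ and $\lambda_v=2C$. By the claim, every active pair containing $u$ contains $v$, so $y_u\le y_v$, a contradiction.

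Hence there are weights $\mu_{uv}\ge0$, supported on $G(I_\lambda)$, that sum to $2/n$ at every document. The matrix $(n\mu_{uv}/2)$ is doubly stochastic with zero diagonal. By Birkhoff's theorem [4], a doubly stochastic matrix is a convex combination of permutation matrices. The cycles of any permutation in this combination give the required cover. □

**Lemma 7.** *Let $T=S_3^*(I)$, and let $I'$ arise from $I$ by increasing $d_B$ for a pair $B$ disjoint from $T$. Then $S_3^*(I')=T$.*

*Proof.* Suppose not, and let $k\ge4$ be least with $T\subseteq S_k^*(I')$. By stability, $R=S_{k-1}^*(I')$ meets $T$ in a pair $D$. Multiply the coordinates inside $D$ by the same large factor in $I$ and $I'$, obtaining $J$ and $J'$.

Consistency gives $S_3^*(J)=T$ and $S_{k-1}^*(J')=R$, and (4) gives $P(J')=D$. By stability, $T'=S_3^*(J')$ satisfies $D\subset T'\subseteq R$. Thus $T'\ne T$, and $T'$ does not contain $B$. So $J$ is a $T'$-improvement of $J'$, which gives $S_3^*(J)=T'$, a contradiction. □

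*Proof of Theorem 2.* Remarks 1, 2 and 4 give all the positive statements, and Theorem 1 gives the impossibility for $n=4$. It remains to derive a contradiction from the assumptions of this section when $n\ge5$.

Take $I$ from Lemma 6. For $A\in G(I)$ and $\gamma>1$, let $I^\gamma$ be $I$ with the coordinates inside $A$ multiplied by $\gamma$. By Lemma 1(b), $P(I^\gamma)=A$. Hence $S_3^*(I^\gamma)=A\cup\{y\}$ for some $y$, and by consistency $y$ does not depend on $\gamma$.

We choose $A$ so that some $B\in G(I)$ is disjoint from $A\cup\{y\}$. If $G(I)$ has three disjoint edges, any of them will do. Otherwise the parts of the cover have sizes $(2,3)$, $(3,3)$ or $(5)$.

- In the first two cases, take an edge $A$ that is disjoint from a triangle of $G(I)$. Some edge of the triangle avoids $y$.
- In the last case $n=5$. Label the cycle $1,2,3,4,5$ so that $S_4^*(I)=\{1,2,3,4\}$, and take $A=\{2,3\}$. By consistency $S_4^*(I^\gamma)=\{1,2,3,4\}$, so $y$ is $1$ or $4$. Take $B=\{4,5\}$ or $B=\{5,1\}$, respectively.

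Apply Lemma 2 with the roles of $A$ and $B$ exchanged. It gives $1<\alpha<\beta$ and an instance $J'$ with $P(J')\ne A$. This instance is obtained from $I$ by multiplying inside $B$ by $\alpha$, multiplying inside $A$ by $\beta$, and then increasing $d_B$.

Put $\gamma=\beta/\alpha$, and let $I'$ be $I^\gamma$ with $d_B$ increased to its value in $J'/\alpha$. Then $J'/\alpha$ arises from $I'$ by dividing by $\alpha$ all coordinates inside neither $A$ nor $B$. It is thus an $A$-improvement of $I'$. Since $P(J'/\alpha)\ne A$, we get $P(I')\ne A$, and Lemma 1(a) gives $P(I')=B$.

Lemma 7, however, gives $S_3^*(I')=A\cup\{y\}$, which is disjoint from $B$. This contradicts stability. □

### 7.4 Disjoint outputs

*Proof of Theorem 3.* All instances in this proof have coordinates in $[1,1+\varepsilon]$. Call $S$ *dominant* at $I$ if, for some $\theta\in[1,1+\varepsilon]$, all coordinates inside $S$ are at least $\theta$ and all others are at most $\theta$.

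A dominant set maximizes $f$ among sets of its size. Indeed, let $S_0$ be the output of size $|S|$ at the instance with all coordinates equal to $\theta$. Renaming the documents so that $S$ becomes $S_0$ turns $I$ into an $S_0$-improvement of that instance. The assertion follows from consistency and symmetry.

For $s\in(1,1+\varepsilon)$, let $\psi(s)$ be the value of an $l$-set when the coordinates inside it equal $s$ and all others equal $1$. Let $g(s)$ be its value after one inside distance is lowered to $1$. Both are well defined by symmetry. Since $f$ is increasing, $\psi$ is increasing and $g(s)<\psi(s)$. Choose a continuity point $s$ of $\psi$, and then $t\in(1,s)$ with

$$g(s)<\psi(t). \qquad (5)$$

Fix a $k$-set $A$. Let $I$ have coordinates $s$ inside $A$, coordinates $t$ inside $U\setminus A$, and distance $1$ between the two parts.

First, $S_k^*(I)=A$. For any other $k$-set $A'$, raise $w(y)$ to $s$ for some $y\in A'\setminus A$. This raises $f(A')$, leaves $f(A)$ unchanged by IIA, and keeps $A$ dominant. Hence $f(A',I)<f(A,I)$.

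Now suppose that $T=S_l^*(I)$ meets $A$. Since $l>k$, some distance inside $T$ equals $1$. At most $l-1$ members of $T$ lie outside $A$, and $n-k\ge2l-1$, so there is an $l$-set $R$ disjoint from $A\cup T$.

Keep one distance inside $T$ at $1$, and raise the other coordinates inside $T$ to $s$. Lower to $1$ all coordinates inside neither $T$ nor $R$. This is a $T$-improvement, so $T$ is still the output. By IIA, however, $f(T)=g(s)$ and $f(R)=\psi(t)$ at the new instance, so $f(T)<f(R)$ by (5). This contradiction shows that $S_l^*(I)$ is disjoint from $S_k^*(I)$. □
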